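\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\otil}{\widetilde{O}}

\title{Learning Revenue-Optimal Pay-Per-Click Auctions\\ from Adversarial Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $T$ rounds of contextual pay-per-click auctions with $N$ ads, adversarial contexts and bids, and click-through rates (CTRs) given by an unknown predictor in a class $\cF$. Earlier work competes with the second-price auction run on the true CTRs. We compete with the most profitable auction in hindsight from any class of truthful auctions in which no bidder's price falls when a rival bids more. This covers all auctions that rank by score. We first obtain regret $\otil(\Psi_T+\sqrt{NT\log|\cF|})$, where $\Psi_T$ is an explicit function of the sequential fat-shattering dimension of the class's \emph{prices}. We then show that, for worst-case CTRs and under two normalizations, $\Psi_T$ is optimal up to logarithmic factors for each such class. As a consequence, we obtain $\otil(\sqrt{NT(1/\alpha+\log|\cF|)})$ regret against $\alpha$-strongly regular Myerson auctions that know the CTRs, with optimal dependence on $\alpha$. We also determine the minimax regret against all Myerson-type auctions in the classical problem without clicks: with $L\ge4N$ bid increments it is $N\sqrt{T}$ up to logarithmic factors, and with real-valued bids it is linear.
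\end{abstract}

\section{Introduction}

An advertising platform that charges per click has two things to learn: how likely each ad is to be clicked, and which auction to run. The second matters even when the first is known. A second-price auction earns nothing when only one advertiser is interested. Platforms therefore use reserve prices, squashed CTRs and bidder-specific boosts \citep{lahaie,golrezaei}, and the theory of \citet{myerson} prescribes a separate nonlinear transformation of each bid.

\citet{zhangluo} solved the first learning problem for adversarial contexts and bids. Given a finite class $\cF$ containing the true CTR predictor, they achieve $O(\sqrt{NT\log|\cF|})$ regret against the second-price auction that knows the CTRs. In this work we ask whether the platform can instead compete with the \emph{best} auction in a rich class $\cM$, and at what cost.

The difficulty is that revenue is discontinuous. An arbitrarily small change in the scores can change the winner, and an adversary can place every bid next to such a change. For a reserve price one can round down. For an auction that compares bidders there is no safe direction in which to round, since helping one bidder hurts another. Our solution is to leave the class. We predict the price that the comparator would offer each bidder, lower all these prices at once, and resolve the resulting conflicts in a way that preserves truthfulness and revenue. Specifically, our contributions are:
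\begin{enumerate}
\item In Section~\ref{sec:upper}, we give an algorithm with regret $\otil(\Psi_T(\cM)+\sqrt{NT\log|\cF|})$ for every class of \emph{competitive} auctions, meaning truthful auctions whose prices are nondecreasing in the rivals' bids. The quantity $\Psi_T(\cM)$ depends only on how hard the prices are to predict online. No assumption is made on how the bids are generated.
\item In Section~\ref{sec:lower}, we prove a lower bound that matches $\Psi_T(\cM)$ class by class. It uses the pay-per-click structure: a bidder with zero CTR affects the prices of others but brings no revenue. We also show that the upper bound fails without competitiveness, and fails without realizable CTRs.
\item In Section~\ref{sec:myerson}, we apply these results to Myerson auctions. For monotone hazard rates, competing with the best Myerson auction costs only logarithmic factors more than the bound of \citet{zhangluo} for second price. For ordinary auctions with $L$ bid increments, the regret against all Myerson-type auctions lies between $N\sqrt{T\log(L/N)}$ and $N\sqrt{T\log L}\log^2(NT)$, up to constants and the trivial cap $T$.
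\end{enumerate}
These results are information-theoretic: the algorithm is not computationally efficient.

\paragraph{Related works.}
The closest work is \citet{zhangluo}, whose model and importance-weighted treatment of clicks we adopt. \citet{feng} study the non-contextual version, also with the second-price benchmark.

A second line of work learns auctions from adversarial bids without clicks, beginning with posted prices \citep{blum}. \citet{cesa} treat Lipschitz contextual reserves under partial feedback. For several bidders, \citet{bubeck} compete with discretized Myerson-type auctions in $\otil(N/\eps^3)$ rounds, which is a $T^{2/3}$ rate. \citet{dudik} give oracle-efficient algorithms for bidder-specific reserves, and for level auctions with regret polynomial in the size of the discretization. \citet{balcan} handle discontinuous revenue by assuming that the discontinuities are dispersed. With independent values, level auctions are near-optimal \citep{morgenstern} and $\widetilde\Theta(N/\eps^2)$ samples are necessary and sufficient \citep{guo}. Theorem~\ref{thm:all} shows that with adversarial bids the right number of rounds is $\widetilde\Theta(N^2/\eps^2)$, and that the precision of the bids matters.

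Several of our tools come from online learning. The sequential fat-shattering dimension is due to \citet{rakhlin}, and our experts adapt their version of the constructions of \citet{littlestone} and \citet{bendavid}. Trees of expert algorithms appear in \citet{cesa}. The idea of chaining a one-sided Lipschitz reward by placing one nearly dominant expert at each node is due to \citet{han}, for first-price bidding. \citet{raman} characterize online learnability for arbitrary losses by a dimension that quantifies over the learner's mixed strategies, whereas ours involves only the prices.

\section{Notations and Problem Setup}\label{sec:setup}

\paragraph{General notations.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The $i$-th basis vector is $e_i$, and $b_{-i}$ is $b$ without its $i$-th entry. We assume $T\ge2$. The notation $\otil$ hides polylogarithmic factors in $N$, $T$ and, where present, $L$ and $1/\alpha$. Ties go to the smaller index, and the infimum of an empty set of bids is $1$.

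\paragraph{Auctions.}
Bids lie in a known set $\cB\subseteq[0,1]$ containing $0$; by default $\cB=[0,1]$. A \emph{query} is a triple $z=(x,i,b_{-i})$ of a context, a bidder and the other bids. A \emph{price rule} maps queries to $[0,1]$, and is \emph{monotone} if it is nondecreasing in each entry of $b_{-i}$. An \emph{auction} $M$ consists of a price rule $\tau_M$ and a winner $w_M(x,b)\in\{0\}\cup[N]$, with $0$ meaning no sale, such that for every $i$
\begin{equation}\label{eq:auction}
b_i>\tau_M(x,i,b_{-i})\quad\Longrightarrow\quad w_M(x,b)=i\quad\Longrightarrow\quad b_i\ge\tau_M(x,i,b_{-i}).
\end{equation}
The winner pays its price per click, so truthful bidding is a dominant strategy. Any winner rule under which a winner still wins after raising its bid defines an auction, with the infimum of the winning bids as the price. Under CTRs $\rho\in[0,1]^N$, the expected revenue is $\Rev(M;x,b,\rho)=\rho_w\tau_M(x,w,b_{-w})$ for $w=w_M(x,b)$, and $0$ if $w=0$.

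We call $M$ \emph{competitive} if $\tau_M$ is monotone. The main examples are \emph{scoring auctions}. Bidder $i$ has a score $g(x,i,b_i)$ that is nondecreasing in $b_i\in[0,1]$, the highest nonnegative score wins, and the price is the infimum of the winning bids in $[0,1]$. Raising a rival's bid shrinks the set of winning bids, so every scoring auction is competitive.

\paragraph{Problem setup.}
The learner is given a nonempty class $\cM$ of auctions. At each round $t\in[T]$:
\begin{enumerate}
\item A context $x_t$ is revealed. The ads have CTRs $\rho_t\in[0,1]^N$, which are not revealed.
\item The learner draws an auction $A_t$, not necessarily from $\cM$. Simultaneously, bids $b_t\in\cB^N$ are chosen.
\item The winner $i_t$ is displayed at price $d_t$ and produces a click $c_t\sim\mathrm{Bernoulli}(\rho_{t,i_t})$. If $i_t=0$, then $c_t=d_t=0$. The learner sees $b_t$ and $c_t$ and receives $c_td_t$.
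\end{enumerate}
Contexts and bids may depend on the entire past. The regret is
\[
\Reg=\sup_{M\in\cM}\sum_{t=1}^T\Rev(M;x_t,b_t,\rho_t)-\sum_{t=1}^Tc_td_t .
\]
\begin{assumption}[Realizability]\label{asm}
The learner knows a finite class $\cF$ of $[0,1]$-valued predictors, and some $f^*\in\cF$ satisfies $\rho_{t,i}=f^*(x_t,i)$ for all $t$ and $i$.
\end{assumption}
The benchmark of \citet{zhangluo} is the single scoring auction $g(x,i,b)=f^*(x,i)b$. As in their work, truthfulness is required within each round, and regret is measured on the submitted bids.

\paragraph{The price dimension.}
Consider a complete binary tree whose internal nodes carry a query $z$ and a number $y$. The class $\cM$ \emph{$\eps$-shatters} the tree if every root-to-leaf path has an $M\in\cM$ with $\tau_M(z)\le y$ at each left turn and $\tau_M(z)\ge y+\eps$ at each right turn. Let $\dim_\eps(\cM)$ be the supremum of the depths of such trees, with $\dim_\eps(\emptyset)=-1$. This is the sequential fat-shattering dimension of the price rules. Our complexity measure is
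\[
\Psi_T(\cM)=\sup_{0<\eps\le1}\min\Big\{\eps T,\ \sqrt{\eps T\dim_\eps(\cM)}\Big\}.
\]
It is $o(T)$ exactly when $\dim_\eps(\cM)$ is finite for all $\eps>0$. Auctions witnessing different paths differ by at least $\eps$ on some query. Hence, if $\cM$ splits into $K$ parts within which prices differ by less than $\eps$ on every query,
\begin{equation}\label{eq:count}
\dim_\eps(\cM)\le\log_2K .
\end{equation}

\section{Achieving $\otil(\Psi_T)$ Regret via Price Prediction}\label{sec:upper}

Throughout this section, $\cM$ is a class of competitive auctions. We first suppose that $\rho_t$ is announced together with $x_t$, and remove this supposition at the end.

\paragraph{From prices to auctions.}
An underestimate $h$ of the comparator's prices need not define an auction, because several bidders may exceed their prices. Call bidder $i$ \emph{eligible} if $b_i\ge h(x,i,b_{-i})$. Let $A[h,\rho]$ select the eligible bidder with the largest $\rho_ib_i$, if there is one, and charge the infimum of its winning bids.

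\begin{lemma}\label{lem:repair}
If $h$ is monotone, then $A[h,\rho]$ is an auction. If an auction $M$ satisfies $\tau_M-\delta\le h\le\tau_M$ on the $N$ queries $(x,i,b_{-i})$, then $\Rev(A[h,\rho];x,b,\rho)\ge\Rev(M;x,b,\rho)-\delta$.
\end{lemma}
\begin{proof}
A winner $i$ who raises its bid stays eligible and does not decrease $\rho_ib_i$. Since $h$ is monotone, no rival becomes eligible. So $i$ still wins.

For the second claim we may assume that $M$ has a winner $i$. Write $\tau_k=\tau_M(x,k,b_{-k})$. Since $b_i\ge\tau_i$, bidder $i$ is eligible, so $A[h,\rho]$ has a winner $j$. Every winning bid is eligible, so $j$ pays at least $\tau_j-\delta$. If $j=i$ we are done. Otherwise $j$ loses in $M$, and \eqref{eq:auction} gives $\rho_j\tau_j\ge\rho_jb_j\ge\rho_ib_i\ge\rho_i\tau_i$.
\end{proof}

In words, a bidder admitted by mistake pays almost its whole bid, so it is safe to let it win when that bid is worth more. The lemma extends to bid-dependent prices the rounding of bidder-specific reserves used by \citet{dudik}.

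\paragraph{Predicting prices monotonically.}
Lemma~\ref{lem:repair} needs accuracy only at the submitted bids, but it needs monotonicity at all bids, including those never submitted. An arbitrary sequential cover does not provide this. The next lemma does. Its proof, like the others omitted from this section, is in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:cover}
Let $D=\dim_\eps(\cM)<\infty$. There are at most $(2NT+1)^D$ experts, each computing a monotone price rule $h_t$ from the contexts and bids before round $t$, with the following property. For every sequence of contexts and bids and every $M\in\cM$, some expert satisfies $\tau_M-2\eps\le h_t\le\tau_M$ on all $N$ queries $(x_t,i,b_{t,-i})$, in all but at most $D$ rounds.
\end{lemma}

\paragraph{Combining the scales.}
Using one scale $\eps$ would give $T^{2/3}$ regret for Myerson auctions, so we chain the scales. Let $\eps_k=2^{-k}$, $\delta_k=2\eps_k$, $D_k=\dim_{\eps_k}(\cM)$ and $\Lambda=\log(2NT+2)$. Let $K\le\lceil\log_2T\rceil$ be the largest integer such that $D_k\le\eps_kT$ for all $1\le k\le K$. Let $\mathcal E_k$ be the experts of Lemma~\ref{lem:cover} at scale $\eps_k$.

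The \emph{price tree} has node set $\mathcal E_1\times\dots\times\mathcal E_k$ at depth $k$, for $0\le k\le K$. A child extends its parent by one expert. In round $t$, a node $u$ proposes $A[h_t,\rho_t]$, where $h_t$ comes from its last expert, and the root proposes no sale. Let $r_t(u)$ be the revenue of this proposal at $(x_t,b_t,\rho_t)$.

Each node keeps a distribution over its \emph{options}. At depth $K$ the only option is to stop. At depth $k<K$ the options are the children, together with stopping if $D_{k+1}\ge1$. To draw an auction, we walk down from the root and run the proposal of the node where we stop. Call the resulting distribution $P_t$.

After seeing $b_t$, define a \emph{cap} by $C_t(\mathrm{root})=1$ and, at depth $k\ge1$,
\[
C_t(u)=\min\{C_t(\mathrm{parent}(u)),\ r_t(u)+\delta_k\}.
\]
Stopping at a node $u$ of depth $k$ has \emph{credit} $(C_t(u)-\delta_k)_+$. Moving to a child $u'$ has credit $G_t(u')$, where $G_t(\cdot)$ is the average credit of a node's options under its current distribution. The loss of an option at $u$ is $C_t(u)$ minus its credit. Each node of depth $k<K$ runs Hedge on these losses, from uniform weights and with rate $\sqrt{D_{k+1}\Lambda/(\delta_kT)}$.

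The caps make stopping nearly dominant, as in \citet{han}, although the experts at different scales need not be close to one another.

\begin{proposition}\label{prop:known}
For every sequence $(x_t,\rho_t,b_t)_{t\le T}$, the price tree satisfies
\[
\sup_{M\in\cM}\sum_{t=1}^T\Rev(M;x_t,b_t,\rho_t)-\sum_{t=1}^T\E_{A\sim P_t}\Rev(A;x_t,b_t,\rho_t)=O\big(1+\Psi_T(\cM)\log^2(NT)\big).
\]
\end{proposition}

\paragraph{Unknown CTRs.}
The price tree never uses clicks. We can therefore run one copy for each $f\in\cF$, as if $f$ were correct, and use the clicks only to choose among the copies. Algorithm~\ref{alg} does this with the Exp4 scheme of \citet{auer}.

\begin{algorithm}[t]
\caption{Exponential Weights over Price Trees}\label{alg}
Input: classes $\cM$ and $\cF$, and $\eta=\sqrt{2\log|\cF|/((N+1)T)}$. Start one price tree for each $f\in\cF$.

For $t=1,\dots,T$:
\begin{enumerate}
\item Observe $x_t$. Give tree $f$ the CTRs $f(x_t,\cdot)$ and obtain its distribution $P_{t,f}$.
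\item Draw $f_t$ from $q_{t,f}\propto\exp(-\eta\sum_{s<t}\widehat\ell_{s,f})$, and run $A_t\sim P_{t,f_t}$.
\item Observe $b_t$ and $c_t$, and update every tree with $b_t$.
\item For $i\in\{0\}\cup[N]$, let $a_{t,f,i}$ be the probability that $A\sim P_{t,f}$ selects $i$ at $(x_t,b_t)$. Let $\pi_{t,f,i}$ be the expectation of its price times the indicator of this event, with $\pi_{t,f,0}=0$. Set
\[
p_{t,i}=\sum_fq_{t,f}\,a_{t,f,i},\qquad \widehat\ell_{t,f}=\frac{a_{t,f,i_t}-c_t\,\pi_{t,f,i_t}}{p_{t,i_t}}.
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, for every class $\cM$ of competitive auctions, Algorithm~\ref{alg} guarantees
\[
\E[\Reg]\le O\big(1+\Psi_T(\cM)\log^2(NT)\big)+\sqrt{2(N+1)T\log|\cF|}.
\]
\end{theorem}

The two costs add, so the factor $N$ due to bandit feedback does not multiply the complexity of $\cM$. An infinite $\cF$ can be replaced by a sup-norm $1/T$-cover. This costs an additive $2$, since changing the CTRs by $1/T$ changes every auction's revenue by at most $1/T$.

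\paragraph{Several slots.}
Suppose the winners may be any independent set of a matroid of rank $m\le N$, such as any $m$ ads. Read \eqref{eq:auction} with ``$i$ is a winner'' in the middle, and let the learner observe each winner's click.

\begin{proposition}\label{prop:matroid}
In this setting, for every competitive class $\cM$, there is an algorithm with
$\E[\Reg]=O\big(m+m\Psi_T(\cM)\log^2(NT)+\sqrt{mNT\log|\cF|}\big)$.
\end{proposition}

\section{A Matching Lower Bound for Each Class}\label{sec:lower}

Our rate lower bounds are built from one pricing decision. A \emph{$\Delta$-dilemma} is a query $(x,i,b_{-i})$, a CTR vector $\rho$ with $\rho_i=1$, and two bids $y_-<y_+$, such that the best alternative sale $v=\max_{j\ne i}\rho_jb_j$ satisfies
\[
(y_--v)(y_+-y_-)\ge\Delta>0 .
\]
Fix a tolerance $\gamma\ge0$. An auction \emph{goes low} if its revenue is at least $y_--\gamma$ for both $b_i=y_-$ and $b_i=y_+$. It \emph{goes high} if its revenue is at least $v-\gamma$ for $b_i=y_-$ and at least $y_+-\gamma$ for $b_i=y_+$. A class \emph{realizes} a complete binary tree of dilemmas if, for each root-to-leaf path, some member goes low at the left turns and high at the right turns.

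\begin{lemma}\label{lem:dilemma}
If $\cM$ realizes a tree of $\Delta$-dilemmas of depth $D\ge1$, then there is a distribution over sequences on which every learner, even one that knows the CTRs, has
$\E[\Reg]\ge\frac18\min\{\Delta T,\sqrt{\Delta DT}\}-\gamma T$.
\end{lemma}

Let $V_T(\cM)$ be the minimax expected regret when $\cB=[0,1]$ and the adversary chooses and announces $\rho_t$. This is the case $|\cF|=1$ of our problem, with $\rho_t$ appended to the context. Call $\cM$ \emph{$\sigma$-normalized} if all its prices are at least $\sigma>0$, and a bidder who alone submits the maximum bid $1$ always wins. Some such condition is needed: with one bidder, posting the price $1$ dominates every class with prices in $\{0,1\}$, whatever its dimension.

\begin{theorem}\label{thm:lower}
Every $\sigma$-normalized class $\cM$ of competitive auctions satisfies
\[
\frac{\sigma\,\Psi_T(\cM)}{16\sqrt{\log_2(4T)}}-1\ \le\ V_T(\cM)\ \le\ O\big(1+\Psi_T(\cM)\log^2(NT)\big).
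\]
In particular, sublinear regret is possible if and only if $\dim_\eps(\cM)<\infty$ for every $\eps>0$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:lower}. The obstacle is that a shattered tree only says that a price is above or below a level. To collect revenue, the adversary must know the comparator's price almost exactly. We show that prices can be pinned to within $1/T$ while losing only a factor $O(\log T)$ in depth. Trees with pinned values are studied for regression by \citet{jia}.

\paragraph{Both assumptions are needed.}
The dimension of the prices does not control regret if either hypothesis of Theorem~\ref{thm:upper} is removed.

\begin{proposition}\label{prop:need}
In each case below there is a class of two-bidder auctions with $\Psi_T=O(\sqrt T)$ against which every learner has regret $\Omega(T)$:
(a) the auctions are competitive, but the CTRs are arbitrary and hidden;
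(b) all CTRs equal $1$, but the auctions are not competitive.
\end{proposition}

\section{Competing with Myerson Auctions}\label{sec:myerson}

We begin with parametric scores. These include weighted and boosted second-price auctions, with scores $w_ib+\lambda_i$ for $w_i\in[\alpha,1]$ and $\lambda_i\in[-1,1]$.

\begin{corollary}\label{cor:param}
Let $\cM$ consist of scoring auctions $g_\theta$ with $\theta\in[-1,1]^d$. Suppose that $g_\theta(x,i,b)$ is $L$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$ and that $g_\theta(x,i,b)-\alpha b$ is nondecreasing in $b$, where $\alpha>0$. Then Algorithm~\ref{alg} has $\E[\Reg]=\otil(\sqrt{T(d+N\log|\cF|)})$.
\end{corollary}
\begin{proof}
If two score functions differ by at most $\delta$ and the bid $b$ wins under one, then every bid above $b+2\delta/\alpha$ wins under the other. Their prices thus differ by at most $2\delta/\alpha$. By \eqref{eq:count}, $\dim_\eps(\cM)=O(d\log(2+L/(\alpha\eps)))$, and Theorem~\ref{thm:upper} applies.
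\end{proof}

\paragraph{Strongly regular Myerson auctions.}
For $\alpha\in(0,1]$, call $\phi:[0,1]\to\mathbb R$ an \emph{$\alpha$-regular virtual value} if $\phi(b)\le b$ and $\phi(b)-\alpha b$ is nondecreasing. This covers the virtual values of $\alpha$-strongly regular distributions \citep{cole}, and $\alpha=1$ covers monotone hazard rates. Let $\cM_\alpha(f)$ consist of the scoring auctions
\[
g(x,i,b)=f(x,i)\,\phi_i(b)
\]
with $\alpha$-regular $\phi_1,\dots,\phi_N$. For independent values from such distributions, the revenue-optimal auction lies in $\cM_\alpha(f^*)$ \citep{myerson}. So does the benchmark of \citet{zhangluo}, with $\phi_i(b)=b$.

We need a finite resolution $L$, which enters only logarithmically: either $|\cB|\le L$, or the class is restricted to $L$-Lipschitz $\phi_i$.

\begin{theorem}\label{thm:regular}
Under Assumption~\ref{asm} and either resolution condition, there is an algorithm whose regret against $\cM_\alpha(f^*)$ satisfies
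\[
\E[\Reg]=\otil\Big(\sqrt{NT\,(1/\alpha+\log|\cF|)}\Big).
\]
Conversely, for $N\ge3$ and $\alpha\le1/4$ there is a known $f^*$ for which every learner has regret $\Omega(\min\{T,\sqrt{NT/\alpha}\})$, even with $1$-Lipschitz $\phi_i$ and $|\cB|=O(1/\alpha)$.
\end{theorem}

The upper bound does not depend on the smallest CTR. The lower bound shows that sublinear regret against all regular Myerson auctions is impossible with real-valued bids.

\paragraph{All Myerson-type auctions.}
Finally, consider the classical problem with no contexts and all CTRs equal to $1$. The Myerson-type auctions are all scoring auctions, with no condition on the scores beyond monotonicity.

\begin{theorem}\label{thm:all}
Let $N\ge3$, let $L\ge4N$ be even, and let $\cB=\{0,1/L,\dots,1\}$. The minimax regret against all Myerson-type auctions is
\[
O\big(N\sqrt{T\log L}\,\log^2(NT)\big)\qquad\text{and}\qquad\Omega\big(\min\{T,\ N\sqrt{T\log(L/N)}\}\big).
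\]
For $\cB=[0,1]$ it is $\Theta(T)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:myerson}. The factor $N$, in place of the $\sqrt N$ for independent values, arises because a Myerson-type auction can use one bid as a signal about another. It can do so with a separate threshold for each of $\Omega(N^2)$ pairs of bidders.

\paragraph{Discussion.}
Theorem~\ref{thm:lower} lets the adversary choose the CTRs. For one fixed CTR function a class can be easier than $\Psi_T$ suggests, which is why the last two lower bounds need their own constructions. A characterization for fixed CTRs remains open, as do oracle-efficient algorithms with these rates.

\appendix

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For nonempty $V\subseteq\cM$, define
\[
H_V(z)=\max\big\{y\in\eps\mathbb Z\cap[0,1]:\ \dim_\eps(\{M\in V:\tau_M(z)\ge y\})=\dim_\eps(V)\big\}.
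\]
The value $y=0$ always qualifies. By competitiveness, raising a bid in $z$ enlarges each set $\{M\in V:\tau_M(z)\ge y\}$. Hence $H_V$ is monotone. Let
\[
V_z^+=\{M\in V:\tau_M(z)\ge H_V(z)+\eps\},\qquad V_z^-=\{M\in V:\tau_M(z)\le H_V(z)-\eps\}.
\]
Both sets have smaller dimension than $V$. For $V_z^+$ this follows from the maximality of $H_V(z)$, or from emptiness if $H_V(z)+\eps>1$. If $V_z^-$ had full dimension, we could join its tree and that of $\{M\in V:\tau_M(z)\ge H_V(z)\}$ under the root $(z,H_V(z)-\eps)$. Then $V$ would shatter a tree deeper than $\dim_\eps(V)$.

An expert is a set of at most $D$ instructions $(t,i,\pm)$ with distinct $t$. There are at most $(2NT+1)^D$ such sets. The expert starts with $V=\cM$ and outputs the monotone rule $h_t=(H_V-\eps)_+$. After round $t$, an instruction $(t,i,\pm)$ replaces $V$ by $V_z^\pm$ for $z=(x_t,i,b_{t,-i})$, unless that set is empty.

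Given the sequence and $M$, choose the instructions in order of time. Whenever $M\in V_z^\pm$ for a query $z$ of the current round, issue one corresponding instruction. Then $M$ stays in $V$ and each instruction lowers the dimension, so there are at most $D$ of them. In every other round, $|\tau_M-H_V|<\eps$ on all $N$ queries, which gives $\tau_M-2\eps\le h_t\le\tau_M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Write $\Psi=\Psi_T(\cM)$. The choice of $K$ gives
\begin{equation}\label{eq:scales}
D_k\le\sqrt{\eps_kTD_k}\le\Psi\quad(1\le k\le K),\qquad \delta_KT\le2+4\Psi .
\end{equation}
For the last inequality, either $K=\lceil\log_2T\rceil$, or $D_{K+1}>\eps_{K+1}T$ and so $\eps_{K+1}T\le\Psi$.

Caps lie in $[0,1]$ and are nonincreasing along paths. By induction from the leaves, every credit at $u$ lies in $[0,C_t(u)]$, so all losses lie in $[0,1]$. The credit for stopping at $u$ is at most $r_t(u)$. Therefore $G_t(\mathrm{root})$ is at most the expected revenue of $P_t$.

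Hedge with $n$ options, rate $\beta$ and best total loss $\ell^*$ has total loss at most
\[
\frac{\beta\ell^*+\log n}{1-e^{-\beta}}\le\ell^*+\beta\ell^*+\frac{\log n}{\beta}+\log n
\]
\citep{freund}. Consider a node $u$ of depth $k-1$ with $D_k\ge1$. Here $\log n\le D_k\Lambda$. Stopping loses at most $\delta_{k-1}=4\eps_k$ per round, so $\ell^*\le4\eps_kT$. Thus every child $u'$ satisfies
\begin{equation}\label{eq:step}
\sum_tG_t(u')-\sum_tG_t(u)\le4\sqrt{\eps_kTD_k\Lambda}+D_k\Lambda\le5\Lambda\Psi .
\end{equation}
If $D_k=0$, the node has one child and no other option, so the left side is zero.

Fix $M$, and let $u_K$ be the leaf formed by the experts that Lemma~\ref{lem:cover} provides for $M$. In all but $\sum_kD_k\le K\Psi$ rounds, all these experts are accurate. In such a round, Lemma~\ref{lem:repair} gives $r_t(u)+\delta_k\ge\Rev(M;x_t,b_t,\rho_t)$ for the node $u$ at each depth $k\ge1$ on the path to $u_K$. Hence $C_t(u_K)\ge\Rev(M;x_t,b_t,\rho_t)$, and
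\[
\sum_tG_t(u_K)\ge\sum_t\Rev(M;x_t,b_t,\rho_t)-K\Psi-\delta_KT .
\]
Summing \eqref{eq:step} along the path and using \eqref{eq:scales} bounds the regret by $2+(4+K+5K\Lambda)\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell_{t,f}=1-\E_{A\sim P_{t,f}}\Rev(A;x_t,b_t,\rho_t)$. Write $\E_t$ for expectation given the past, $x_t$ and $b_t$, and set $\rho_{t,0}=0$. The winner $i_t$ has distribution $p_t$, and $p_{t,i}=0$ implies $a_{t,f,i}=0$ for all $f$. Since $0\le\pi_{t,f,i}\le a_{t,f,i}\le1$, the estimators are nonnegative and
\[
\E_t[\widehat\ell_{t,f}]=\sum_{i=0}^N(a_{t,f,i}-\rho_{t,i}\pi_{t,f,i})=\ell_{t,f},\qquad
\E_t\Big[\sum_fq_{t,f}\widehat\ell_{t,f}^{\,2}\Big]\le\E_t\Big[\frac1{p_{t,i_t}}\Big]\le N+1 .
\]
For nonnegative losses, exponential weights has regret at most $\frac{\log|\cF|}\eta+\frac\eta2\sum_{t,f}q_{t,f}\widehat\ell_{t,f}^{\,2}$, and zero if $|\cF|=1$. Taking expectations,
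\[
\E\sum_t\Big(\sum_fq_{t,f}\ell_{t,f}-\ell_{t,f^*}\Big)\le\sqrt{2(N+1)T\log|\cF|}.
\]
Now $\sum_fq_{t,f}\ell_{t,f}=1-\E_t[c_td_t]$. Tree $f^*$ receives the true CTRs, so Proposition~\ref{prop:known} holds for it on every realized sequence. Adding the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matroid}]
Let $A[h,\rho]$ select a basis $W'$ of the eligible bidders greedily by $\rho_ib_i$. A bidder wins exactly when it is eligible and is not spanned by the eligible bidders ahead of it. Raising its bid shrinks that set, so the rule defines an auction.

Under the accuracy condition of Lemma~\ref{lem:repair}, the winners $W$ of $M$ are eligible. Since $W'$ has maximum weight,
\[
\sum_{j\in W'\setminus W}\rho_j\tau_j\ge\sum_{j\in W'\setminus W}\rho_jb_j\ge\sum_{i\in W\setminus W'}\rho_ib_i\ge\sum_{i\in W\setminus W'}\rho_i\tau_i .
\]
So the revenue falls by at most $m\delta$, and the proof of Proposition~\ref{prop:known} applies to revenues divided by $m$. In Algorithm~\ref{alg}, with winners $W_t$ and clicks $c_{t,i}$, use
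\[
\widehat\ell_{t,f}=\Big(m-\sum_{i=1}^Na_{t,f,i}\Big)+\sum_{i\in W_t}\frac{a_{t,f,i}-c_{t,i}\pi_{t,f,i}}{p_{t,i}}.
\]
This is nonnegative and unbiased for $m$ minus the revenue of $P_{t,f}$. By Cauchy--Schwarz, $\E_t\sum_fq_{t,f}\widehat\ell_{t,f}^{\,2}\le2m^2+2mN\le4mN$. The previous proof with $\eta=\sqrt{\log|\cF|/(2mNT)}$ gives the claim.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:dilemma}]
Truncate the tree so that $D\le T$; as $\Delta\le1$, the claimed bound is unchanged. Let $n=\lfloor T/D\rfloor$. Starting at the root, the adversary plays the current dilemma for $n$ rounds. Independently in each round, $b_i=y_+$ with probability $p=(y_--v)/(y_+-v)$, and $b_i=y_-$ otherwise. Let $S$ count the high bids. The adversary turns right if $S>np$ and left otherwise. After $Dn$ rounds all bids are zero.

Every auction earns at most $y_-$ per round in expectation. If $i$ wins at $y_-$, it wins at both bids and pays at most $y_-$. If not, the expected revenue is at most $py_++(1-p)v=y_-$.

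Going high earns at least $Sy_++(n-S)v-\gamma n=ny_-+(y_+-v)(S-np)-\gamma n$. So the comparator that follows the adversary's path earns at least $ny_-+(y_+-v)X_+-\gamma n$ in the block, where $X=S-np$. With $s=\E X^2=np(1-p)$ we have $\E X^4\le3s^2+s$. H\"older's inequality gives
\[
\E X_+=\tfrac12\E|X|\ge\frac{s^{3/2}}{2\sqrt{3s^2+s}}\ge\tfrac14\min\{s,\sqrt s\}.
\]
Moreover $(y_+-v)s\ge(y_+-v)^2s=n(y_--v)(y_+-y_-)\ge n\Delta$. Each block thus contributes at least $\frac14\min\{n\Delta,\sqrt{n\Delta}\}-\gamma n$ to the regret. Sum over the $D$ blocks and use $Dn\ge T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Proposition~\ref{prop:known}. Zero CTRs show $V_T\ge0$, so scales $\eps<2/T$ can be ignored in the lower bound. Fix $\eps\ge2/T$, an $\eps$-shattered tree of depth $D_0\ge1$, and one witnessing auction for each leaf.

No query $(x,i,b_{-i})$ in the tree has $b_j=1$ for a rival $j$. Otherwise, lower the remaining rivals' bids to $0$. Then $i$ loses with every bid below $1$, so its price is $1$ in every auction of $\cM$. By monotonicity the same holds at the original query, which contradicts shattering. Hence $i$ wins by bidding $1$ at every query of the tree.

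Define $\bar\tau=\min\{1,(\lfloor T\tau\rfloor+1)/T\}$. This takes at most $T$ values and lies in $[\tau,\tau+1/T]$. At each query $z$ of the tree, bidder $i$ wins in $M$ by bidding $\bar\tau_M(z)$.

Let $c=\log_2(4T)$. For a node $u$ and a nonempty set $S$ of leaves below it, put
\[
Q(u,S)=\log_2|S|-\mathrm{height}(u)/2 .
\]
We claim, by induction on $D\ge1$, that if $Q(u,S)>(D-1)c$, then the auctions of $S$ realize a depth-$D$ tree of $(\sigma\eps/2)$-dilemmas with tolerance $1/T$.

While a child of $u$ has more than $3/4$ of $S$ below it, move to that child and keep only those leaves. This increases $Q$, since $3/4>2^{-1/2}$. Because $Q=0$ at a leaf, we stop at an internal node, labelled $(z,y)$, where each child has at least a quarter of $S$. By pigeonhole there are sets $S_-$ below the left child and $S_+$ below the right child, each of size at least $|S|/(4T)$, on which $\bar\tau_M(z)$ takes constant values $y_-$ and $y_+$. These satisfy
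\[
\sigma\le y_-\le y+1/T,\qquad y_+\ge y+\eps .
\]
Take $\rho=e_i$, where $i$ is the bidder in $z$, so that $v=0$. This is a $(\sigma\eps/2)$-dilemma on which $S_-$ goes low and $S_+$ goes high. If $D=1$ we are done. Otherwise each child, with its set $S_\pm$, has $Q>(D-2)c$, and the induction hypothesis supplies the two subtrees.

At the root with all leaves, $Q=D_0/2$, so the claim applies with $D=\lceil D_0/(2c)\rceil$. Lemma~\ref{lem:dilemma} gives
\[
V_T\ge\frac18\min\Big\{\frac{\sigma\eps T}2,\sqrt{\frac{\sigma\eps TD_0}{4c}}\Big\}-1\ge\frac{\sigma}{16\sqrt c}\min\big\{\eps T,\sqrt{\eps TD_0}\big\}-1 .
\]
Take the supremum over $D_0$ and $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
(a) Use the scores $\theta b_1$ and $b_2$ with $\theta\in(3/4,1)$. As in Corollary~\ref{cor:param}, $\dim_\eps=O(\log(2/\eps))$. The adversary keeps an open interval, initially $(3/4,1)$. It sets $b_1=1$ and lets $b_2$ be the midpoint. A hidden fair coin chooses $\rho_t=e_1$ and the upper half, or $\rho_t=e_2$ and the lower half. Any $\theta$ in the final interval always selects the ad that is clicked and charges at least $3/4$. The learner earns at most $1/2$ per round in expectation.

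(b) Contexts are positive integers. Let $a_x=\frac12+2^{-x-1}$. An auction in the class chooses a \emph{favored} bidder for each $x$. A bidder's price is $1$ unless its rival bids $a_x$. In that case the price is $\frac12$ for the favored bidder and $a_x$ for the other. The two bidders cannot both strictly exceed their prices, since both would have to bid $a_x$. Select a bidder who strictly exceeds its price, or failing that one who meets it, if any. This satisfies \eqref{eq:auction}. Prices at context $x$ vary by at most $2^{-x-1}$ over the class, so \eqref{eq:count} gives $\dim_\eps\le\log_2(1/\eps)$.

In round $t$ the context is $t$. The bids are $(\frac12,a_t)$ or $(a_t,\frac12)$ with probability $\frac13$ each, and $(\frac12,1)$ or $(1,\frac12)$ with probability $\frac16$ each. The comparator that favors the lower bidder in each round earns $\frac12$ on the first two profiles and $1$ on the last two. Its expected revenue is $\frac23$ per round.

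No auction lets the lower bidder win at both of the first two profiles, since both bidders would then win at $(a_t,a_t)$. By symmetry, suppose that bidder $1$ does not win at $(\frac12,a_t)$. Either nobody wins there, or bidder $2$ wins there and at $(\frac12,1)$ for at most $a_t$. These two profiles thus contribute at most $\max\{\frac16,\frac{a_t}2\}=\frac{a_t}2$. The other two contribute at most $\frac{a_t}3+\frac16$. The total is at most $\frac7{12}+2^{-t-1}$, so the regret is at least $\frac T{12}-\frac12$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:myerson}}\label{app:myerson}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\emph{Upper bound.} Modify each auction in $\cM_\alpha(f)$ as follows: if $f(x,i)<1/T$, set the price of $i$ to $1$ and cancel any sale to $i$. The result is still a competitive auction, and for $f=f^*$ it loses at most $1$ in total. Let $\cM'$ be the union of the modified classes over $f\in\cF$. By Theorem~\ref{thm:upper} it suffices to prove
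\begin{equation}\label{eq:dimreg}
\dim_\eps(\cM')\le\log_2|\cF|+\otil(N/(\alpha\eps))\qquad\text{for }1/T\le\eps\le1,
\end{equation}
since smaller scales contribute at most $1$ to $\Psi_T$.

Let $\psi_i(s)=\inf\{b\in[0,1]:\phi_i(b)\ge s\}$. This function is $(1/\alpha)$-Lipschitz and equals $1$ for $s\ge1$. As $\phi_i$ is strictly increasing, ties do not affect the price. For $f(x,i)\ge1/T$ the price is therefore $\psi_i(\min\{s,1\})$, where
\[
s=\max_{j\ne i}\frac{f(x,j)\,\phi_j(b_j)_+}{f(x,i)} .
\]
Set $\delta=\alpha\eps/7$. Let $\mathcal G=\cB$ if $|\cB|\le L$, and otherwise let $\mathcal G$ be the multiples of $\delta/(LT)$ in $[0,1]$. The \emph{levels} are the numbers $(\delta/T)(1+\delta)^k\le1$ with $k\ge0$; there are $O(\delta^{-1}\log(T/\delta))$ of them. For each auction, record:
\begin{itemize}
\item its predictor $f$;
\item for each $j$ and each level $\lambda$, the number of $b\in\mathcal G$ with $\phi_j(b)\le\lambda$;
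\item for each $j$ and each multiple $s$ of $\delta$ in $[0,1]$, the integer $\lfloor\alpha\psi_j(s)/\delta\rfloor$.
\end{itemize}
The logarithm of the number of records is bounded by the right side of \eqref{eq:dimreg}.

Suppose that $\phi$ and $\phi'$ have the same record. By monotonicity, $\phi_j(b)$ and $\phi_j'(b)$ exceed the same levels for every $b\in\mathcal G$. So $\phi_j'(b)_+\le(1+\delta)\phi_j(b)_++\delta/T$ on $\mathcal G$. Rounding $b$ down to $\mathcal G$ in the Lipschitz case, we get the same inequality on all of $\cB$ with $2\delta/T$ in place of $\delta/T$. Hence $s'\le(1+\delta)s+2\delta$, and by symmetry $|\min\{s,1\}-\min\{s',1\}|\le3\delta$. The third item gives $|\psi_i-\psi_i'|\le3\delta/\alpha$ on $[0,1]$. The two prices thus differ by at most $6\delta/\alpha<\eps$, and \eqref{eq:count} proves \eqref{eq:dimreg}.

\emph{Lower bound.} Group the bidders other than bidder $1$ into $n=\lfloor(N-1)/2\rfloor$ pairs. A leftover bidder has virtual value $\phi(b)=b$. Let $\beta_l=\frac14+4\alpha l\in[\frac14,\frac12]$ for integers $0\le l\le1/(16\alpha)$. In context $(j,l)$, bidder $1$ has CTR $1$. Both members of pair $j$ have CTR $1/(4\beta_l)$ and bid $\beta_l$. Everyone else has CTR $0$ and bids $0$. With $y_-=\frac12$ and $y_+=1$, this is a $\frac18$-dilemma for bidder $1$, with $v=\frac14$.

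Let $\phi_1(b)=\min\{b,\frac18+\alpha(b-\frac12)\}$. Given bits $\omega_{j,l}$, give both members of pair $j$ the piecewise linear virtual value through $(0,0)$ and the points
\[
\big(\beta_l,\ \beta_l/2+2\alpha\beta_l\omega_{j,l}\big),
\]
with slope $\frac12$ after the last point. The $\beta_l$ are $4\alpha$ apart and $2\alpha\beta_l\le\alpha\le\frac14$, so all slopes lie in $[\frac14,1]$. All these functions are thus $\alpha$-regular and $1$-Lipschitz.

In context $(j,l)$ the pair has score $\frac18+\frac\alpha2\omega_{j,l}$, which equals $\phi_1(\frac12)$ or $\phi_1(1)$. If $\omega_{j,l}=0$, bidder $1$ wins at both bids and pays $\frac12$. If $\omega_{j,l}=1$, it wins only at bid $1$ and pays $1$. When it loses, one member of the pair wins, and its twin forces the price $\beta_l$, for revenue exactly $v$. The bits can be chosen freely, so the class realizes a tree of depth at least $n/(16\alpha)$ with tolerance $0$. Lemma~\ref{lem:dilemma} finishes the proof.
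\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Upper bound.} Bidder $i$ wins when its score is nonnegative and it beats each rival. Its price is therefore $\max\{r_i,\max_{j\ne i}\tau_{ij}(b_j)\}$. Here $r_i$ is the infimum of its bids with nonnegative score, and $\tau_{ij}(b_j)$ is the infimum of its bids that beat $j$.

Record $\lfloor r_i/\eps\rfloor$ and the nondecreasing maps $\lfloor\tau_{ij}(\cdot)/\eps\rfloor$ on $\cB$. Each of these $N^2$ objects has at most $(L+2)^{1/\eps}$ possible values. Auctions with the same record have prices within less than $\eps$. By \eqref{eq:count}, $\dim_\eps\le N^2\log_2(L+2)/\eps$, so $\Psi_T\le N\sqrt{T\log_2(L+2)}$. Apply Proposition~\ref{prop:known}.

\emph{Lower bound.} Let $n=\lfloor N/3\rfloor$ and $k=\lfloor\log_2(L/(4n))\rfloor\ge1$. Form $n$ \emph{targets} and $n$ pairs of bidders, and give any leftover bidder the score $-1$. Choose disjoint blocks $I_1<\dots<I_n$ in $\cB\cap(0,\frac14]$, each of $2^k-1$ consecutive bids. For $i,j\in[n]$, let $\theta_{ij}$ be any of the $2^k$ points at distance $1/(2L)$ from the set $I_i$.

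Target $i$ has score $-1$ on $[0,\frac12)$, score $i$ on $[\frac12,1)$, and score $n+1$ at $1$. Both members of pair $j$ have the strictly increasing score
\[
b+|\{i'\in[n]:\theta_{i'j}<b\}| .
\]
Let pair $j$ bid $\beta\in I_i$, let target $i$ bid $y_-=\frac12$ or $y_+=1$, and let everyone else bid $0$. This is a $\frac18$-dilemma with $v=\beta$.

If $\beta<\theta_{ij}$, the pair's score is $i-1+\beta$. The target wins at both bids and pays $\frac12$, so the auction goes low. If $\beta>\theta_{ij}$, the pair's score is $i+\beta$. The target wins only at bid $1$ and pays $1$, and otherwise a member of the pair wins and pays $\beta$. So the auction goes high.

Binary search for each of the $n^2$ thresholds in turn gives a realized tree of depth $n^2k=\Omega(N^2\log(L/N))$ with tolerance $0$. Lemma~\ref{lem:dilemma} gives the stated bound. For real-valued bids, use the same construction with $L$ so large that $n^2k\ge T$.
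\end{proof}

\end{document}
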